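# Dividing a Network into Connected Sections under Individual Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Dividing a network among $n$ teams such that each receives a connected section of sufficient weight is a basic task in districting and in fair division. We study the version in which every team has its own non-atomic weight function, edges may be cut, and vertices may be shared. On general networks, each team can be guaranteed a $1/(2n-1)$ share of its total weight, and no more. We determine how this guarantee depends on the number of dead ends, i.e., of leaves of the bridge tree. For all $n,\ell\ge 2$, the best share that can be guaranteed on all networks with at most $\ell$ dead ends is exactly
$$1\big/\min\{2n-1,\ \lfloor (3n+\ell-3)/2\rfloor\}.$$
On bridgeless networks we obtain $1/\lfloor(3n-2)/2\rfloor$. This is best possible for $n=2$ and all odd $n$, and otherwise up to one unit in the denominator. In particular, three teams can divide every bridgeless network proportionally. The divisions can be found with polynomially many queries, and if edges are indivisible, each team loses at most the weight of its heaviest edge. The proof rests on a stronger statement in which the teams form a matroid.

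## 1 Introduction

Cutting a network into connected parts that are all large enough is a recurring problem in districting, patrol planning, and fair division. Borndörfer, Schwartz, and Surau [BSS21] meet it in toll enforcement, where a motorway network has to be covered by connected control sections of bounded length. Their column generation approach handles the covering version well. They report, however, that feasibility becomes an obstacle on districting instances, where a fixed number of disjoint parts must meet tight bounds on several weights. They also exploit that their networks are often tree-like. This raises a structural question: which weight bounds can always be met, and which feature of the network decides this? We answer it for lower bounds, in a model where every team evaluates the roads by its own weight, such as length, traffic volume, or expected revenue.

For a single weight, the classical guarantees lose a factor of 2. The edges of a tree can be split into any given number of subtrees whose sizes differ by at most this factor [Chu+10], and balanced connected edge partitions can be approximated within it [BES19; Bor+21]. Jünger, Reinelt, and Pulleyblank [JRP85] showed that edge-connectivity helps if all edges have unit weight and the parts are to have equal size.

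With individual weights, the problem is known as *graphical cake cutting*. On a single edge, a moving knife gives each of $n$ teams a *proportional* share of $1/n$ [DS61]. Bei and Suksompong [BS21] introduced the problem on graphs and proved that $1/(2n-1)$ can always be achieved, which is tight. They also determined the optimal share for stars, and for two teams on any graph: it is $1/2$ if there are at most two dead ends, and $1/3$ otherwise. Subsequent work concerns envy-freeness [IZ24; YS24]. For three or more teams, we are not aware of a bound better than $1/(2n-1)$ that holds on all bridgeless networks.

In this paper we determine the worst-case share as a function of the number $n$ of teams and a bound $\ell\ge2$ on the number of dead ends. Roughly speaking, every team adds $3/2$ to the denominator and every dead end adds $1/2$, until the general bound is reached. A network with $o(n)$ dead ends thus gives each team asymptotically two thirds of its proportional share, instead of one half. The extremal examples use identical weights, so individual weights cost nothing in this worst case. Table 1 lists some values.

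*Table 1: Denominator $N$ of the guaranteed share $1/N$. All entries are optimal, except possibly those with an asterisk, which may be too large by one. The column $n=2$ and the last row are from [BS21].*

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| bridgeless | 2 | 3 | 5* | 6 | 8* | 9 |
| at most 2 dead ends | 2 | 4 | 5 | 7 | 8 | 10 |
| at most 3 dead ends | 3 | 4 | 6 | 7 | 9 | 10 |
| at most 4 dead ends | 3 | 5 | 6 | 8 | 9 | 11 |
| all networks | 3 | 5 | 7 | 9 | 11 | 13 |

Our procedure grows a section while keeping the number of dead ends of the remainder small, an idea related to non-separating ear decompositions [CM88]. The growth can leave valuable parts dangling. These are handed to a group of teams such that all others can spare them, in the spirit of the lone divider method [Kuh67]. The difficulty is that this group may take the places of teams that cannot spare the network as a whole. We reserve those places by means of a matroid, and prove the theorem for all matroids at once.

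Section 2 states the main result and shows its tightness. Section 3 contains the proof. Section 4 treats the number of queries and indivisible roads, and Section 5 lists open questions.

## 2 The Division Problem and the Main Result

**Definitions and Notation** A *network* is a finite connected graph, possibly with loops and parallel edges, whose edges are regarded as closed line segments. A *section* is a connected union of finitely many closed segments and points. Sections are *disjoint* if they share only finitely many points. Each team $j$ has a *weight* $\mu_j$, which is a finite non-atomic measure on the network.

A *block* is a component that remains after deleting all bridges; it may be a single vertex. A *dead end*, or *end* for short, is a block that is incident with exactly one bridge. Equivalently, it is a connected bridgeless induced subgraph that is left by exactly one edge. A bridgeless network has no ends, and any other network has at least two. We write $\gamma(G)=|E|-|V|+1$ for the cycle rank.

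**Connected Network Division**

*Instance:* A network $G$ and weights $\mu_1,\dots,\mu_n$ with $\mu_j(G)>0$.

*Problem:* Find disjoint sections $T_1,\dots,T_n$ covering $G$ that maximize the *share* $\min_j \mu_j(T_j)/\mu_j(G)$.

The covering condition is no restriction, since every uncovered component can be added to a section that it touches. We ignore it from now on. Let
$$N(n,\ell):=\min\left\{2n-1,\ \left\lfloor \frac{3n+\ell-3}{2}\right\rfloor\right\}.$$

**Theorem 1.** *Let $n,\ell\ge2$, and consider $n$ teams with arbitrary weights.*

*(a) Every network with at most $\ell$ ends has a division with share at least $1/N(n,\ell)$.*

*(b) Every bridgeless network has a division with share at least $1/N(n,1)=1/\lfloor(3n-2)/2\rfloor$.*

**Tightness** The matching examples come from a counting argument at vertices of degree three.

**Proposition 2.** *The bound in Theorem 1(a) is best possible for all $n,\ell\ge2$, even for identical weights. The same holds for (b) if $n=2$ or $n$ is odd. For even $n\ge4$, the denominator in (b) cannot be lowered by more than one.*

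*Proof.* Consider a network with $N$ edges in which $n-1$ vertices have degree 2 or 3 and all others are leaves. Let every edge have weight 1 for every team. A section of weight greater than 1 is not contained in one edge, so at some vertex it contains initial segments of two edges. At each vertex, at most one of a family of disjoint sections can do so. Hence some team receives weight at most 1, and the share is at most $1/N$.

For $\ell\ge n+1$, take a tree with $n-1$ vertices of degree 3 and $n+1$ leaves. It has $2n-1$ edges.

For $0\le p\le n-1$ with $p\equiv n-1 \pmod 2$, take a cycle on $n-1$ vertices, attach pendant edges at $p$ of them, and match the others by chords. This network has $(3n+p-3)/2$ edges and at most $\max\{p,2\}$ ends. For $2\le\ell\le n$, the choice $p\in\{\ell-1,\ell\}$ gives $N(n,\ell)$ edges. For odd $n$, the choice $p=0$ gives a bridgeless network with $N(n,1)$ edges.

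For even $n\ge4$, subdivide one edge of the bridgeless example for $n-1$ teams. This yields $N(n,1)-1$ edges. For $n=2$, identical weights never allow a share above $1/2$. □

For odd $n\ge5$, any cubic graph on $n-1$ vertices will do. Thus (b) is tight even for planar 3-connected networks.

## 3 Settling a Rooted Network

In this section we scale the weights such that every team asks for weight 1. We first formulate a rooted statement that is suitable for induction and derive Theorem 1 from it.

### 3.1 Settlements

Let $\mathcal M$ be a matroid on the set of teams. A team is *active* if it is not a loop. For an independent set $S$, we regard $\mathcal M/S$ as a matroid on all teams, in which the members of $S$ are loops. So $j$ is active in $\mathcal M/S$ iff $S$ does not span $j$. A part $X$ of the network is *light* if $\mu_j(X)<1$ for all active teams $j$. We *serve* an independent set $S$ by choosing disjoint sections $T_j$ with $\mu_j(T_j)\ge1$ for $j\in S$. Let
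$$\theta_\ell(k):=\left\lfloor\frac{3k+\ell-1}{2}\right\rfloor .$$

**Definition 3** (settlement)**.** *An $\ell$-settlement of a network $G$ with root vertex $r$ consists of a served set $S$ and a section $Z\ni r$, disjoint from the sections of $S$, such that every team $j$ that is active in $\mathcal M/S$ satisfies*
$$\mu_j(Z)<1\qquad\text{and}\qquad \mu_j(G\setminus Z)\le\theta_\ell(|S|).$$

In other words, a light remainder is kept at the root, and the teams that are still active can spare everything else. For these teams, we have
$$\mu_j(G)<\theta_\ell(|S|)+1\le\theta_\ell(|S|+1).\tag{1}$$

**Theorem 4.** *Let $G$ be a network with root $r$ that has at most $\ell\ge0$ ends not containing $r$, and let $\mathcal M$ be any matroid on the teams. If $\ell=0$, assume that $G$ is not light. Then $G$ has an $\ell$-settlement.*

The following consequence is also needed within the induction.

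**Lemma 5.** *Let $F$ be a network with at most $t\ge2$ ends, and let $T$ be a set of teams with $\mu_j(F)\ge\lfloor(3|T|+t-3)/2\rfloor$ for all $j\in T$. If Theorem 4 holds for matroids of rank $|T|$, then all teams of $T$ can be served in $F$.*

*Proof.* Choose a root, inside an end if there is one. Take a $(t-1)$-settlement for the matroid whose independent sets are the subsets of $T$. If it serves $S\ne T$, then (1) gives, for $j\in T\setminus S$,
$$\mu_j(F)<\theta_{t-1}(|T|-1)+1=\lfloor(3|T|+t-3)/2\rfloor,$$
a contradiction. □

*Proof of Theorem 1.* (a) The share $1/(2n-1)$ can be achieved on every network [BS21, Theorem 3.1]. For the other bound, scale to $\mu_j(G)=\lfloor(3n+\ell-3)/2\rfloor$ and apply Lemma 5.

(b) Scale to $\mu_j(G)=\lfloor(3n-2)/2\rfloor=\theta_0(n-1)+1$, and take a $0$-settlement for the free matroid. By (1), no team remains unserved. □

We prove Theorem 4 by lexicographic induction on $(\rho,\gamma(G)+\ell)$, where $\rho$ is the rank of $\mathcal M$, and abbreviate $\theta:=\theta_\ell$. If $G$ is light, then $\ell\ge1$, and $S=\varnothing$, $Z=G$ is a settlement. If $G$ is not light and $\rho=1$, we give $G$ to an active team with $\mu_j(G)\ge1$ and set $Z=\{r\}$; no team stays active. So assume from now on that $G$ is not light and that
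$$m:=\rho-1\ge1 .$$

### 3.2 Reserving Places

The next lemma is the reason for working with matroids. If only few teams are unable to spare the whole network, we reserve places for them and lower the rank.

**Lemma 6.** *If the set $\{j:\mu_j(G)\ge\theta(m)\}$ has rank less than $m$, then $G$ has an $\ell$-settlement.*

*Proof.* Let $B$ be a basis of this set. Call $I$ independent in $\mathcal M'$ if $I\cup B$ is independent in $\mathcal M$ and $|I\cup B|\le m$. Then $\mathcal M'$ is the direct sum of the free matroid on $B$ and a truncation of the contraction of $B$. It is a matroid of rank $m<\rho$.

The network $G$ is not light for $\mathcal M'$. Indeed, if $B=\varnothing$, both matroids have the same active teams. Otherwise, each $b\in B$ is active and has $\mu_b(G)\ge\theta(m)\ge1$. By induction, there is an $\ell$-settlement $(S,Z)$ for $\mathcal M'$.

A team $b\in B\setminus S$ would be active in $\mathcal M'/S$, and we would have $|S|+1\le m$. Then (1) would give $\mu_b(G)<\theta(m)$, which is false. Hence $B\subseteq S$.

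If $|S|<m$, then $\mathcal M/S$ and $\mathcal M'/S$ have the same active teams, so $(S,Z)$ is a settlement for $\mathcal M$. If $|S|=m$, then a team $j$ that is active in $\mathcal M/S$ is not spanned by $B$, and therefore $\mu_j(G)<\theta(m)$. In this case $(S,\{r\})$ is a settlement for $\mathcal M$. □

We can therefore assume
$$\operatorname{rank}\{j:\mu_j(G)\ge\theta(m)\}\ge m.\tag{2}$$

### 3.3 Unfolding Light Parts

We will replace light parts of the network by single edges. Part (ii) of the next lemma is a version of [BS21, Lemma 4.3] with prescribed terminals.

**Lemma 7.** *Let $K$ be a network with a vertex $z$.*

*(i) A knife can traverse the edges of $K$, one after another, such that the remaining part is always a section containing $z$.*

*(ii) If $K$ is bridgeless and $u$ is any vertex, we can achieve in addition that the traversed part is always a section containing $u$.*

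*Proof.* For (i), explore $K$ edge by edge from $z$ and reverse the motion.

For (ii), let $X$ be the traversed subgraph, initially $\{u\}$, and let $K'\ni z$ be the remaining one. Suppose that $K'$ still has an edge. If $K'$ is bridgeless, traverse any of its edges, starting from a vertex of $X$. Otherwise, take an end of $K'$ that does not contain $z$. Since $K$ is bridgeless, this end contains a vertex $x$ of $X$. Starting from $x$, traverse an edge of the end, or its bridge if the end consists of $x$ alone. In each case, both parts stay connected. □

To *unfold* a light part $K$ at $z$, we replace it by a pendant edge at $z$. The motion of the knife corresponds to running through this edge from its leaf to $z$, and the weights are transferred accordingly. If $K=\{z\}$, the new edge has weight zero.

A segment of the new edge that starts at $z$ represents a section of $K$ containing $z$. In case (ii), a segment that starts at the leaf represents a section of $K$ containing $u$. Other segments need not represent connected sets. However, the edge is light, so a section that serves an active team cannot lie inside it. Such a section meets the edge at most in a segment starting at $z$, and is therefore connected in the original network.

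### 3.4 Growing the Root Section

We grow $Z$ continuously from $\{r\}$, and maintain the following data:

- the remaining network $F$, initially $G$;
- a non-empty set of *contacts*, initially $\{r\}$, which are vertices of $F$ that represent points of $Z$;
- a served set $S$, initially empty, whose sections are disjoint from $Z$ and $F$;
- two integers $c$ and $e$, initially zero.

In this subsection and the next, "active" and "light" refer to $\mathcal M/S$ for the current $S$. An end of $F$ is *fresh* if it contains a contact, and *old* otherwise. The procedure repeatedly performs the first applicable move of the following list.

1. **Advance.** If a leaf of $F$ is a contact, move its edge continuously from $F$ to $Z$. The moving point is a contact. When the edge is used up, its other endpoint becomes a contact.
2. **Unfold.** If a fresh end $K$ is light, let $u\in K$ be a contact and $z\in K$ the endpoint of its bridge. Unfold $K$ at $z$ by Lemma 7(ii). The new leaf is a contact.
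3. **Settle.** If there are two fresh ends, let $K$ be one of them and $z\in K$ the endpoint of its bridge. Take a $0$-settlement $(S_K,Z_K)$ of $K$ with root $z$ for $\mathcal M/S$. Add $S_K$ to $S$, replace $K$ by $Z_K$, and unfold $Z_K$ at $z$ by Lemma 7(i). The new leaf is not a contact. Increase $c$ by $\theta_0(|S_K|)$ and $e$ by 1.
4. **Detach.** If a contact $u$ is incident with an edge that is not a bridge, detach this edge from $u$ and let it end in a new leaf $u'$, which is also a contact. If there is a fresh end, choose $u$ inside it.

When Move 3 is applied, neither fresh end is light, so both contain cycles. No move increases the cycle rank, hence $\gamma(K)<\gamma(G)$, and the settlement exists by induction. When Move 4 is reached, a fresh end is not a leaf, so $u$ can be chosen as required.

Moves 2–4 decrease $\gamma(F)$, and a completed Move 1 removes an edge. Thus the procedure is finite, and $\gamma(F)\le\gamma(G)-e$. The set $Z$ enters an unfolded edge either at $z$ or at the leaf created by Move 2, so it is always a section of $G$.

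**Lemma 8.** *At all times, $F$ is connected and has a contact, at most two fresh ends, and at most $\ell+e$ old ends. Moreover, $2c\le3|S|-e$, and every active team $j$ satisfies*
$$\mu_j(G\setminus Z)\le\mu_j(F)+c.\tag{3}$$

*Proof.* All claims hold initially. Every move keeps $F$ connected and leaves a contact; in Move 3, the other fresh end provides one.

When Move 1 uses up an edge, one fresh end disappears, and the only end that can arise or become fresh is the one containing the new contact. Move 2 replaces a fresh end by a fresh leaf. Move 3 replaces a fresh end by an old leaf and increases $e$.

After Move 4, an end that contains neither $u$ nor $u'$ was already an end before. It is old, because the previous fresh end, if any, contained $u$. Hence there are at most two fresh ends and no additional old ones.

Only Move 3 removes weight from $Z\cup F$. For the teams that stay active, it removes at most $\theta_0(|S_K|)\le(3|S_K|-1)/2$. This gives the last two claims. □

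Since $c$ is an integer, we obtain
$$\theta(m)-c\ \ge\ \left\lfloor\frac{3(m-|S|)+\ell+e-1}{2}\right\rfloor.\tag{4}$$

**Stopping Rule** Let
$$H^{>}:=\{j:\mu_j(G\setminus Z)>\theta(m)\},\qquad H^{\ge}:=\{j:\mu_j(G\setminus Z)\ge\theta(m)\}.$$
Both sets shrink as $Z$ grows. We stop at the first moment at which one of the following holds, where ranks refer to $\mathcal M$:

- (A) $|S|=m+1$;
- (B) some active team $i$ has $\mu_i(Z)=1$;
- (C) $\operatorname{rank}(S\cup H^{>})\le m$.

The weights of $Z$ change continuously, so if one of these conditions ever holds, there is a first such moment.

As long as none of them holds, $Z$ is light and $F$ contains an edge. For the latter, note that $|S|\le m<\operatorname{rank}(S\cup H^>)$, so some $j\in H^>$ is active. By (3), we have $\mu_j(F)>\theta(m)-c$. The right-hand side of (4) is non-negative, because either $|S|<m$, or $|S|=m\ge1$ and hence $e\ge1$. Thus $\mu_j(F)>0$.

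### 3.5 Completing the Settlement

The procedure ends either by the stopping rule or because no move applies. We treat both cases.

**Lemma 9.** *If the procedure ends by the stopping rule, then $G$ has an $\ell$-settlement.*

*Proof.* In case (A), no team is active, and there is nothing to prove. So let $|S|\le m$.

We first observe that any set $T\subseteq H^{\ge}\setminus S$ for which $S\cup T$ is independent of size $m$ can be served in $F$. By Lemma 8, $F$ has at most $t:=\ell+e+2$ ends. By (3) and (4), each $j\in T$ has
$$\mu_j(F)\ge\theta(m)-c\ge\lfloor(3|T|+t-3)/2\rfloor.$$
As $|T|<\rho$, Lemma 5 applies by induction.

Next, only Move 1 can make (B) or (C) become true. If this happens, then $\operatorname{rank}(S\cup H^>)=m+1$ held just before, and by continuity
$$\operatorname{rank}(S\cup H^{\ge})=m+1\tag{5}$$
holds at the stop. The only other possibility is that (C) holds at the very start, where $H^\ge$ has rank at least $m$ by (2).

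Suppose that (B) holds. By (5), we can extend $S\cup\{i\}$ to a basis with a set $T\subseteq H^\ge$. We serve $T$ in $F$ and give $Z$ to team $i$. No team stays active, so this is a settlement with root section $\{r\}$.

Suppose that (C) holds and (B) does not. Extend $S$ to a basis of $S\cup H^>$, and then, with teams from $H^\ge$, to an independent set $S\cup T$ of size $m$. We serve $T$ in $F$. A team $j$ that is not spanned by $S\cup T$ does not belong to $H^>$, so $\mu_j(G\setminus Z)\le\theta(m)$. It also has $\mu_j(Z)<1$, since (B) fails. Hence $(S\cup T,Z)$ is a settlement. □

**Lemma 10.** *If no stopping condition holds and no move applies, then $G$ has an $\ell$-settlement.*

*Proof.* In this situation $F$ has no fresh end. Let $v$ be a contact. It is not a leaf, and all its edges are bridges. We split $F$ at $v$ into two networks $F_1$ and $F_2$ that share only $v$ and each contain a bridge.

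Let $\ell_i\ge1$ be the number of ends of $F_i$ that do not contain $v$. These are old ends of $F$, so $\ell_1+\ell_2\le\ell+e$. In particular,
$$\gamma(F_i)+\ell_i\le(\gamma(G)-e)+(\ell+e-1)<\gamma(G)+\ell .$$
By induction, $F_1$ has an $\ell_1$-settlement $(S_1,Z_1)$ with root $v$ for $\mathcal M/S$. Likewise, $F_2$ has an $\ell_2$-settlement $(S_2,Z_2)$ with root $v$ for $\mathcal M/(S\cup S_1)$. As $v$ is not a leaf of $F$, the sets $Z_1$ and $Z_2$ represent sections of $G$.

Put $S':=S\cup S_1\cup S_2$ and $Y:=Z\cup Z_1\cup Z_2$. Each of $Z$, $Z_1$, $Z_2$ contains $v$ and is light for $\mathcal M/S'$. Every team that is active in this matroid satisfies
$$\mu_j(G\setminus Y)\le c':=c+\theta_{\ell_1}(|S_1|)+\theta_{\ell_2}(|S_2|),\qquad\text{where}\quad 2c'\le3|S'|+\ell-2 .$$
If $Y$ is light for $\mathcal M/S'$, then $(S',Y)$ is a settlement.

Otherwise, we serve one more team. If $Z_1\cup Z_2$ is not light, we use it for this purpose and keep $Z$ as the root section. If it is light, we use $Y$ and keep $\{r\}$. In both cases, the additional section is a union of two light sets. The teams that stay active therefore lose at most $c'+2$ in total. Since $c'$ is an integer and
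$$2(c'+2)\le3(|S'|+1)+\ell-1,$$
we have $c'+2\le\theta(|S'|+1)$, as required. □

Lemmas 6, 9, and 10 complete the induction, and hence the proofs of Theorems 4 and 1.

## 4 Computing the Sections

### 4.1 Number of Queries

The weights are usually accessed by two types of queries [RW98]. An *evaluation* returns the weight of a segment, and a *cut* returns an initial part of a segment with a prescribed weight.

**Proposition 11.** *The divisions of Theorem 1 can be found with a number of queries that is polynomial in $n$ and the number of edges.*

*Proof.* The tree procedure of [BS21] does this for the share $1/(2n-1)$, so we can assume $\ell\le n$. We read the proof of Theorem 4 as a recursive procedure.

The call made through Lemma 5 lowers $\rho$, and it raises $\gamma+\ell$ by at most one, because $\gamma(F)+t-1\le\gamma(G)+\ell+1$. Every other call lowers one of these two quantities without raising the other. Hence $2\rho+\gamma+\ell$ decreases, and the recursion depth is $O(n+|E|)$.

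A call on a light network returns at once with $Z=G$. By induction, every other call serves at least one team. This is immediate in Lemmas 6 and 9. In Lemma 10, $S'=\varnothing$ implies $Y=G$, which is not light. Calls at the same depth serve disjoint sets, so at most $n$ of them are non-trivial.

The number of edges never increases. Each call thus makes $O(|E|)$ moves, and an advance needs a constant number of queries per team to locate a possible stop. Each call cuts at most one edge. Therefore an unfolded edge consists of polynomially many original segments, and a query on it reduces to polynomially many original queries. □

### 4.2 Application to Indivisible Roads

In the toll application of [BSS21], roads cannot be cut, and sections are trees in the line graph. The slot rounding of Shmoys and Tardos [ST93] transfers our bounds to this setting; see also [BD05] for rounding with lower bounds.

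**Corollary 12.** *Let $G=(V,E)$ be a connected graph with edge weights $w^1,\dots,w^n\in\mathbb R^E_{\ge0}$, and let $N$ be a denominator that Theorem 1 provides for $G$. If $W_L>0$ and*
$$w^j(E)\ge N\,\big(W_L+\max_{a\in E}w^j_a\big)\qquad\text{for all } j,$$
*then $E$ can be partitioned into connected edge sets $E_1,\dots,E_n$ with $w^j(E_j)\ge W_L$.*

*Proof.* Spread the weights uniformly over the edges and take sections $T_j$ from Theorem 1. Team $j$ keeps all edges that are contained in $T_j$. Sort its fractions of the other edges by non-increasing $w^j_a$, and fill them consecutively into slots of capacity 1.

The full slots of all teams are fractionally matched to the edges. They can therefore be matched to distinct edges, each having a positive fraction in its slot. The edge matched to a slot weighs at least as much as the content of the next slot. So team $j$ loses at most the content of its first slot, which is at most $\max_a w^j_a$.

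The section $T_j$ is too heavy to lie inside one edge. Its vertices and full edges form a connected graph, and every partially used edge has an endpoint in this graph. Hence the rounded sets are connected. The remaining edges can be added one by one to adjacent sets. □

## 5 Conclusions

We determined the share that $n$ teams with individual weights can be guaranteed on all networks with at most $\ell\ge2$ dead ends. The known loss of a factor of almost 2 requires roughly as many dead ends as there are teams. Without them, the worst-case loss is asymptotically $3/2$, and it is caused by junctions of degree three. Passing from a set of teams to a matroid is what allowed us to settle dangling parts recursively without displacing the teams that must be served.

Some questions remain. For bridgeless networks and even $n\ge4$, our bounds on the denominator differ by one. The first open case asks whether four teams can always divide such a network proportionally. It would also be interesting to determine the optimal share for 4-edge-connected networks, where the examples of Proposition 2 are not available. Finally, our results concern lower weight bounds only. Combining them with the upper bounds and the homogeneity objective of [BSS21] is left for future work.
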